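# A Gap Theorem for Knowledge Removal by Smooth Edits of Posterior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, He and Tao (2022) delete data from a Bayesian posterior by translating its MCMC samples. We determine how much is gained by replacing translations with any class of smooth invertible edits that is closed under composition and inversion. We work in fixed dimension $d$, with smooth log-concave models whose losses are sufficiently varied (such as logistic regression) and with generic data laws. Edits come from a fixed smooth family in the class, with bounded parameters.

For the worst request of at most $m$ out of $N$ records, where $m_0\le m\le cN$, there are only five possibilities. The best squared total variation error has order $\min\{1,m^2/N\}$, $m^2/N^2$, $m^2/N^3$ or $m^2/N^4$, or else every power of $1/N$ is attainable. All five occur, and translations give the second. For $d\ge2$, no finite-dimensional Lie group improves on the rate $m^2/N^3$ of affine maps. For $d=1$, the best Lie group rate is $m^2/N^4$, attained by the lifted Möbius group. The lower bounds also hold in KL divergence, and they allow unlimited computation and full access to the retained data.

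## 1 Introduction

Data protection law allows individuals to withdraw their records from trained models. When the model is a collection of Markov chain Monte Carlo (MCMC) samples, running the sampler again after every request is expensive. A cheaper response is to move the samples that are already stored.

Fu, He and Tao (2022) add one vector to all samples. This turns unlearning into optimization over an explicit parameter. It also suits repeated requests, because successive translations combine into a translation. For $m$ deletions among $N$ records, their Theorem 2 shows that an influence function reaches the KL divergence of a locally optimal translation up to $O(m^4/N^3)$. They note that a translation cannot repair a change in the shape of the posterior.

Many other classes of edits combine in the same way. Examples are affine maps, actions of larger Lie groups, Hamiltonian flows and stacks of coupling layers. One might expect larger and larger groups to give an unbounded sequence of better rates.

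We show that this sequence ends after four terms. The table lists the possible squared total variation errors for the worst request, when $m$ lies between a constant and a small multiple of $N$. It assumes fixed dimension, a smooth log-concave model with sufficiently varied losses, a generic data law, and a fixed family of edits with bounded parameters.

| Order of the class | Best error | Examples |
|---|---|---|
| $0$ | $\min\{1,m^2/N\}$ | no edit |
| $1$ | $m^2/N^2$ | translations; all volume-preserving maps |
| $2$ | $m^2/N^3$ | affine maps |
| $3$ | $m^2/N^4$ | lifted Möbius maps ($d=1$); maps of constant Jacobian determinant ($d\ge2$) |
| $\infty$ | $O(m^2/N^k)$ for any prescribed $k$ | all diffeomorphisms; affine maps with affine coupling layers ($d\ge2$) |

In this setting, the paper makes three contributions.

1. We attach an *order* to every class of edits, and prove matching upper and lower bounds on the unlearning error in terms of it (Theorem 1).
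2. We prove that the order is $0$, $1$, $2$, $3$ or $\infty$, even for infinite-dimensional classes, and characterize the last case (Theorem 2). A layer that beats $m^2/N^4$ can therefore be stacked with its inverse to reach every polynomial rate.
3. We show that finite-dimensional Lie groups improve on translations by at most a factor of order $N$ when $d\ge2$, and $N^2$ when $d=1$. Both factors are attained (Corollary 1).

## 2 Related Works

**Bayesian unlearning.** Translation of samples was proposed by Fu, He, Xu and Tao (2021) and Fu, He and Tao (2022). Nguyen et al. (2022) reweight MCMC samples, and Rawat et al. (2022) update Laplace and variational approximations. Recent lower bounds for unlearning, such as those of Xie, Zhang and Li (2026) and Radić, Singhal and Sanyal (2026), arise from limited access to the retained data. The obstruction studied here remains when all data are available.

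**Transformations of posteriors.** Paananen et al. (2021) apply translations, rescalings and affine maps to posterior draws for cross-validation. Kıral, Möllenhoff and Khan (2023) generate posterior approximations by a Lie group action; see also Berthet et al. (2026).

The closest negative result that we know is due to Draxler et al. (2024). They prove that flows with constant Jacobian determinant and a Gaussian base law are not universal. Affine coupling flows are universal (Teshima et al., 2020; Draxler et al., 2024). These results concern universality of particular classes. We treat all composition-closed classes and obtain exact rates. To our knowledge, neither the gap nor the ceiling for Lie groups has appeared before.

**Lie algebras of vector fields.** Several ingredients of the proof are classical.

- Lemma 5 is a case of the theory of factorizations of reductive groups (Onishchik, 1969).
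- Lemma 6 is part of the classification of Lie and Cartan (Cartan, 1909; Singer and Sternberg, 1965).
- The obstruction in Lemma 7 is the one behind the isochore Morse lemma (Colin de Verdière and Vey, 1979).
- The construction of an invariant in Lemma 2 follows the idea of the orbit theorem (Sussmann, 1973).

We prove the forms that we need. The new steps are the reduction of unlearning rates to these objects and the resulting classification. Neither transitivity nor primitivity of the edits is assumed.

## 3 Preliminaries

Records lie in a compact metric space $\mathcal Z$, and the parameter is $\theta\in\mathbb R^d$. Let $\ell_z$ be the negative log-likelihood of $z$, and let $f$ be the negative log-prior. For a dataset $S$ of size $N$ and a subset $R\subset S$, put
$$v_R=\frac1N\Big(f+\sum_{z\in R}\ell_z\Big),\qquad p_R\propto e^{-Nv_R}.$$
As in Fu, He and Tao (2022), the sampler is taken to be exact. The law of one edited sample is compared with $p_{S-S'}$, where $S'$ is the deletion request.

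Let $\mathcal T_r$ be the space of polynomials on $\mathbb R^d$ of degree at most $r$ without constant term. For a smooth function $h$, let $j^r_xh\in\mathcal T_r$ be the Taylor polynomial of $h(x+\cdot)-h(x)$. For a vector field $X$, write $Xh=\langle X,\nabla h\rangle$. The image of a law $p$ under a map $\varphi$ is $\varphi_\#p$.

## 4 Knowledge Removal by Classes of Edits

We first define classes of edits and their error. We then give an algorithm, prove its rate optimal, and classify the possible rates.

### 4.1 Edit Classes

A *family* is a smooth map $(a,\theta)\mapsto\varphi_a(\theta)$ on $\mathbb R^p\times\mathbb R^d$, for some $p$, such that each $\varphi_a$ is a diffeomorphism of $\mathbb R^d$.

**Definition 1 (edit class).** An *edit class* $\mathcal E$ is a nonempty set of families that is closed under

- smooth reparametrization, $b\mapsto\varphi_{h(b)}$;
- composition, $(a,b)\mapsto\varphi_a\circ\psi_b$;
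- inversion, $a\mapsto\varphi_a^{-1}$.

An *editor* is a family with $\varphi_0=\mathrm{id}$. A *path* is an editor with one real parameter. The velocities $\partial_t\varphi_t|_{t=0}$ of the paths in $\mathcal E$ form a vector space $\mathfrak g$ of vector fields.

A smooth action of a Lie group $G$ gives the class of families $\theta\mapsto g(a)\cdot\theta$, where $g:\mathbb R^p\to G$ is smooth. In this case $\dim\mathfrak g\le\dim G$. Any smooth invertible layer also generates a class, made of finite compositions of the layer and its inverse.

**Definition 2 (removal error).** For an editor $\varphi$, let
$$\tau_\varphi(m)=\max_{S'\subset S,\ |S'|\le m}\ \inf_{|a|\le1}\mathrm{TV}\big((\varphi_a)_\#p_S,\ p_{S-S'}\big).$$
Define $\varepsilon_\varphi(m)$ in the same way with $\mathrm{KL}((\varphi_a)_\#p_S\,\|\,p_{S-S'})$.

Thus $\varepsilon_\varphi(m)$ is the best $\varepsilon$-knowledge removal guarantee available to the editor. Pinsker's inequality gives $\varepsilon_\varphi\ge2\tau_\varphi^2$.

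**Remark 1.** The parameter $a$ may depend on $S$ and $S'$ arbitrarily. By rescaling, the unit ball can represent any fixed bound on the parameters. The editor itself does not change with $N$.

### 4.2 Methodology

We consider a sequence of datasets with $N\to\infty$.

**Assumption 1 (smoothness and convexity).** The functions $f$ and $\ell_z$ are convex and $C^\infty$. The loss and all its $\theta$-derivatives are continuous in $(z,\theta)$. Moreover, $|f(\theta)|+|\ell_z(\theta)|\le C(1+|\theta|)^C$.

**Assumption 2 (limit of the data).** The empirical law of $S$ converges weakly to a law $P$. The function $u=\int\ell_z\,dP(z)$ has a minimizer $\theta^*$ with $\nabla^2u(\theta^*)\succ0$.

The convergence holds almost surely for independent records with law $P$.

**Definition 3 (order).** The *order* of $\mathcal E$ at $P$ is the supremum of the integers $k\ge0$ for which
$$\{j^k_{\theta^*}(Xu):X\in\mathfrak g\}=\mathcal T_k.$$
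A *$k$-frame* is an editor whose velocities $X_i=\partial_{a_i}\varphi_a|_{a=0}$ give a basis $j^k_{\theta^*}(X_iu)$ of $\mathcal T_k$.

A class of order at least $k$ contains a $k$-frame, obtained by composing $\dim\mathcal T_k$ paths. The following algorithm uses a frame to match Taylor coefficients, in the manner of Laplace approximations.

**Algorithm 1.** Given a $k$-frame $\varphi$, let $x$ be the mode of $p_S$. Find the solution $a$ near $0$ of
$$j^k_x\Big[v_{S-S'}\circ\varphi_a-v_S-\tfrac1N\log\det D\varphi_a\Big]=0. \tag{1}$$
Replace each stored sample $\theta_i$ by $\varphi_a(\theta_i)$. For $k=0$, make no edit.

### 4.3 Knowledge Removal Analysis

A lower bound requires that deletions can change the shape of the posterior. In Gaussian linear models, for example, affine maps are exact.

**Assumption 3 (varied losses).** The polynomials $j^4_{\theta^*}\ell_z$, for $z\in\operatorname{supp}P$, do not lie in an affine hyperplane of $\mathcal T_4$.

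Section 5.1 verifies this for logistic regression.

The rank $\rho_r=\dim\{j^r_{\theta^*}(Xu):X\in\mathfrak g\}$ depends on $u$ only through the pair $(\theta^*,j^r_{\theta^*}u)$; see (4) below. For a class of finite order $k$, call $P$ *regular* if $\rho_{k+1}$ is locally constant as a function of this pair. If the order is infinite, $P$ is regular by convention. The next proposition gives the sense in which regular laws are generic.

**Proposition 1.** Fix an edit class. Regularity holds on an open dense set of pairs $(\theta^*,j^4_{\theta^*}u)$ with positive definite Hessian. Under Assumptions 1–3, $P$ is a total variation limit of regular laws that have the same support, have a nondegenerate minimizer, and satisfy Assumption 3.

A family has *polynomial growth* if $|\varphi_a(\theta)|+\big|\log|\det D\varphi_a(\theta)|\big|$ is bounded by a polynomial in $|\theta|$, locally uniformly in $a$.

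**Theorem 1 (the order determines the rate).** Suppose that Assumptions 1 and 2 hold. The following statements hold for all sufficiently large $N$, with positive constants independent of $m$ and $N$.

(a) For every $k$-frame $\varphi$, Algorithm 1 gives
$$\tau_\varphi(m)^2\le C\,\frac{m^2}{N^{k+1}},\qquad 1\le m\le cN.$$
If $\varphi$ has polynomial growth, the same bound holds for $\varepsilon_\varphi(m)$.

(b) Suppose also that Assumption 3 holds, that $\mathcal E$ has order $k\le3$, and that $P$ is regular. For every editor $\varphi\in\mathcal E$ there are $c$ and $m_0$ such that
$$\tfrac12\varepsilon_\varphi(m)\ \ge\ \tau_\varphi(m)^2\ \ge\ c\min\Big\{1,\frac{m^2}{N^{k+1}}\Big\},\qquad m_0\le m\le cN.$$
If $a$ is restricted to a sufficiently small fixed ball around $0$, one can take $m_0=1$.

**Proof sketch.** Equation (1) leaves a log-density error of size $m|\theta-x|^{k+1}$, and the posterior has width $N^{-1/2}$. This gives (a). For (b), we construct a function of the mode and the first $k+1$ derivatives of the potential that edits locally preserve. Each suitable deletion changes this function by order $1/N$, and total variation detects the change. The full proof is in Appendix A.1.

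### 4.4 Classification of the Orders

Partition the coordinates into ordered blocks. A vector field is *block triangular* if each component depends only on coordinates in its own block and in earlier blocks. Blocks of size one give the infinitesimal Knothe–Rosenblatt maps, also called autoregressive maps.

Let $\mathfrak L$ be the set of formal power series vector fields at $\theta^*$ that agree, to each finite degree, with some element of $\mathfrak g$.

**Theorem 2 (gap theorem).** Under Assumptions 1 and 2, every edit class satisfies the following.

(a) Its order belongs to $\{0,1,2,3,\infty\}$.

(b) Its order is $\infty$ if and only if, in some formal coordinates and for some partition into blocks, $\mathfrak L$ consists of all block triangular formal vector fields.

(c) If $\dim\mathfrak g<\infty$, its order is at most $2$ when $d\ge2$, and at most $3$ when $d=1$.

**Proof sketch.** Order at least two forces the linear parts of the fields fixing $\theta^*$ to form a full block triangular matrix algebra. This algebra contains a dilation, which splits $\mathfrak L$ into homogeneous parts. Each block then carries one of four Lie algebras. Three of them fail by degree four, and the fourth contains every vector field on the block. The full proof is in Appendix A.2.

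By part (a), Theorem 1(b) covers every finite order. The two theorems therefore give the five possibilities in the introduction.

**Corollary 1 (ceiling for Lie groups).** Suppose that Assumptions 1–3 hold and that $P$ is regular for a smooth action of a finite-dimensional Lie group. For large $N$ and $m_0\le m\le cN$, every editor from this action satisfies
$$\varepsilon_\varphi(m)\ge c\,m^2/N^3\quad(d\ge2),\qquad \varepsilon_\varphi(m)\ge c\,m^2/N^4\quad(d=1).$$
Affine maps attain the first rate, and lifted Möbius maps attain the second.

*Proof.* Theorems 2(c) and 1(b) give the lower bounds. Theorem 1(a) and Proposition 3 below give the upper bounds. ∎

**Corollary 2 (amplification).** Suppose that Assumptions 1–3 hold and that $P$ is regular for the class generated by an editor $\varphi$. Suppose that $\tau_\varphi(m_N)^2=o(m_N^2/N^4)$ for some $m_N\to\infty$ with $m_N=o(N)$. Then, for every $k$, some editor $\psi$ composed of finitely many reparametrized copies of $\varphi$ and $\varphi^{-1}$ satisfies $\tau_\psi(m)^2\le C_km^2/N^k$ for large $N$ and $m\le c_kN$.

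*Proof.* Theorem 1(b) excludes orders $0$ to $3$, so the order is infinite by Theorem 2(a). Apply Theorem 1(a). ∎

## 5 Examples

### 5.1 Bayesian Logistic Regression

Let $z$ be the product of the label and the feature vector, and let $\ell_z(\theta)=\log(1+e^{-\langle z,\theta\rangle})$. Take a Gaussian prior.

**Proposition 2.** Suppose that $P$ has nonzero mean and compact support containing a neighborhood of $0$. Then Assumptions 1–3 hold almost surely for independent records with law $P$.

### 5.2 Classes of Each Order

The fields $\partial_\theta$, $\cos\theta\,\partial_\theta$ and $\sin\theta\,\partial_\theta$ generate an action of the universal cover of $\mathrm{PSL}_2(\mathbb R)$ on $\mathbb R$. It is the lift of the Möbius action on the circle, and we call its maps *lifted Möbius maps*.

**Proposition 3.** Under Assumptions 1 and 2, the following classes have the stated orders. Each contains a $k$-frame of polynomial growth for every finite $k$ up to its order.

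1. The identity alone has order $0$.
2. Every class of volume-preserving maps that contains the translation families has order $1$.
3. Affine maps have order $2$.
4. Lifted Möbius maps ($d=1$) have order $3$. So do maps whose Jacobian determinant is constant in $\theta$ ($d\ge2$).
5. The class of all families has order $\infty$. For $d\ge2$, so does the class generated by affine maps and the coupling layer $\theta_1\mapsto e^{a_1\sin\theta_2}\theta_1+a_2\theta_2^2$.

**Remark 2.** Under the hypotheses of Theorem 1(b), translations are thus rate-optimal among all volume-preserving editors. Rotations, Hamiltonian flows and additive coupling layers of any fixed depth cannot improve the exponent.

## 6 Conclusion

Under the assumptions above, unlearning by translation can be improved by one power of $N$ within finite-dimensional Lie groups, or by two powers on the line. Any edit class that gains more than two powers gains arbitrarily many. Our bounds do not cover growing dimension, editors that grow with $N$, or edits that add noise.

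## A Proofs

Throughout, $N$ is large and $m/N$ is at most a small constant. Constants $c,C>0$ may depend on the model, on $P$ and on the editor.

### A.1 Proof of Theorem 1

We begin with standard facts about the posteriors. For a ball $B$, write $B/2$ and $B/4$ for the concentric balls with one half and one quarter of its radius.

**Lemma 1.** There are a closed ball $B$ centered at $\theta^*$ and $\mu>0$ such that the following hold for every $v=v_{S-S'}$ with $|S'|\le m$.

(i) For each $r$ and on each compact set, $\|v-u\|_{C^r}\le o(1)+Cm/N$.

(ii) We have $\nabla^2v\succeq\mu I$ on $B$. The minimizer $x_v$ lies in $B/4$, and $|\nabla v(\theta)|\ge c\min\{|\theta-x_v|,1\}$ for all $\theta$.

(iii) The density of $p_{S-S'}$ is within constant factors of $N^{d/2}e^{-N(v-v(x_v))}$. Its integral against any fixed power of $1+|\theta|$ outside $B/2$ is $O(e^{-cN})$.

*Proof.* For $\theta$ in a compact set, the functions $z\mapsto\partial^\alpha\ell_z(\theta)$ are bounded and equicontinuous. Weak convergence is uniform over such a set of functions. Deleting $m$ records changes each derivative by $O(m/N)$. This gives (i).

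Choose $B$ so that $\nabla^2u\succeq2\mu I$ on it. Part (i) gives the Hessian bound and the location of $x_v$. Convexity along rays from $x_v$ gives the gradient bound and
$$v(\theta)-v(x_v)\ge c\min\{|\theta-x_v|^2,|\theta-x_v|\}.$$
The Hessian is also bounded above on $B$. Hence $\int e^{-N(v-v(x_v))}\asymp N^{-d/2}$, and (iii) follows. ∎

**Proof of Theorem 1(a).** Write $v=v_S$, $v'=v_{S-S'}$, $p=p_S$ and $x=x_v$.

*Solving (1).* For $k\ge1$, let $F(a)$ be the left side of (1). Then $|F(0)|\le Cm/N$, and
$$\partial_iF(0)=j^k_x\big(X_iv'-N^{-1}\operatorname{div}X_i\big).$$
By Lemma 1, these vectors are close to the basis $j^k_{\theta^*}(X_iu)$. Thus $DF(0)$ has a uniformly bounded inverse. The second derivatives of $F$ are uniformly bounded on $|a|\le1$. Therefore $a\mapsto a-DF(0)^{-1}F(a)$ is a contraction of a ball of radius $Cm/N$, and (1) has a solution in that ball. For $k=0$, take $a=0$.

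*The error on $B$.* Let $q=(\varphi_a^{-1})_\#p_{S-S'}$. Both divergences are invariant under diffeomorphisms, so it suffices to compare $p$ with $q$. We have $q\propto pe^{-\Delta}$, where
$$\Delta=N(v'\circ\varphi_a-v')+N(v'-v)-\log\det D\varphi_a+\text{const},\qquad \Delta(x)=0.$$
The derivatives of order $k+1$ of each term are $O(m)$ on $B$. By (1),
$$|\Delta(\theta)|\le Cm|\theta-x|^{k+1}\qquad(\theta\in B). \tag{2}$$

Let $p_B$ and $q_B$ be the laws conditioned on $B$, and let $\mathbb E_B$ be expectation under $p_B$. Since $e^{-t}\le1-t+t^2e^{|t|}$ and $\log y\le y-1$,
$$\mathrm{KL}(p_B\|q_B)=\mathbb E_B\Delta+\log\mathbb E_Be^{-\Delta}\le\mathbb E_B\big[\Delta^2e^{|\Delta|}\big]. \tag{3}$$
The density of $p_B$ is at most $CN^{d/2}e^{-\mu N|\theta-x|^2/2}$.

If $k\ge1$ and $m/N$ is small, (2) gives $|\Delta|\le\mu N|\theta-x|^2/4$ on $B$. A Gaussian integral then bounds (3) by $Cm^2/N^{k+1}$.

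If $k=0$ and $m\le\sqrt N$, the same conclusion follows from $|\Delta|\le C\sqrt N|\theta-x|$. If $k=0$ and $m>\sqrt N$, use the equality in (3) together with
$$\mathbb E_B|\Delta|+\log\mathbb E_Be^{|\Delta|}\le Cm^2/N.$$

*The tails.* Since $a$ is small, $\varphi_a(B)\supset B/2$. By Lemma 1(iii), both $p$ and $q$ give mass $O(e^{-cN})$ to the complement of $B$. Pinsker's inequality now gives the total variation bound.

Under polynomial growth, $|\Delta(\theta)|\le CN(1+|\theta|)^C$ everywhere. Thus $\mathbb E_p\Delta=\mathbb E_B\Delta+O(Ne^{-cN})$. Also,
$$\mathbb E_pe^{-\Delta}=\frac{p(B)}{q(B)}\,\mathbb E_Be^{-\Delta}.$$
It follows that $\mathrm{KL}(p\|q)=\mathrm{KL}(p_B\|q_B)+O(Ne^{-cN})$. ∎

For the lower bound, we describe how edits act on Taylor polynomials at critical points. Fix $r\ge1$. Let $J$ be the space of pairs $(x,Q)$, where $x\in\mathbb R^d$ and $Q\in\mathcal T_r$ has no linear term. Then $\dim J=\dim\mathcal T_r$.

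For a function $v$ with nondegenerate critical point $x_v$, put $\kappa(v)=(x_v,j^r_{x_v}v)$. A diffeomorphism $g$ acts smoothly on $J$ by
$$g\cdot(x,Q)=\Big(g(x),\ j^r_{g(x)}\big[Q(g^{-1}(\cdot)-x)\big]\Big).$$
In particular, $g\cdot\kappa(v)=\kappa(v\circ g^{-1})$.

By the implicit function theorem, the derivative of $\kappa$ at $v$ in the direction $h$ is $A_v(j^r_{x_v}h)$, where
$$A_v(Q)=\big(\xi,\ Q+j^r_{x_v}\langle\xi,\nabla v\rangle\big),\qquad \xi=-\nabla^2v(x_v)^{-1}\nabla Q(0).$$
The linear map $A_v:\mathcal T_r\to J$ is injective, hence invertible. It depends continuously on $v$ in the $C^{r+1}$ norm.

Each path $\psi$ in $\mathcal E$ induces a smooth vector field $\zeta\mapsto\partial_t(\psi_t\cdot\zeta)|_{t=0}$ on $J$. Let $\mathcal D(\zeta)$ be the vector space of the values of these fields at $\zeta$. If $\psi$ has velocity $X$, then $\partial_t(v\circ\psi_t^{-1})|_{t=0}=-Xv$. Therefore
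$$\mathcal D(\kappa(v))=A_v\{j^r_{x_v}(Xv):X\in\mathfrak g\}. \tag{4}$$
This shows that $\rho_r=\dim\mathcal D(\kappa(u))$ depends only on $\kappa(u)$.

Now assume the hypotheses of Theorem 1(b). Put $r=k+1$ and $\zeta_0=\kappa(u)$, and fix an editor $\varphi\in\mathcal E$.

**Lemma 2.** There are a ball $O\subset J$ centered at $\zeta_0$, a smooth function $\Psi:O\to\mathbb R$ with $d\Psi(\zeta_0)\ne0$, and an integer $s$ such that, for every $\zeta\in O$, the set
$$\{\Psi(\varphi_a\cdot\zeta):|a|\le1,\ \varphi_a\cdot\zeta\in O\}$$
has at most $s$ elements. If $a$ is restricted to a sufficiently small ball around $0$, one can take $s=1$.

*Proof.* By regularity and (4), $\mathcal D$ has constant rank near $\zeta_0$, and this rank is less than $\dim J$.

Let $\psi$ and $\chi$ be paths in $\mathcal E$, with induced fields $\hat X$ and $\hat Y$. For fixed $t$, the field $(\psi_t)_*\hat Y$ is induced by the path $t'\mapsto\psi_t\circ\chi_{t'}\circ\psi_t^{-1}$. Hence it takes values in $\mathcal D$. Differentiating at $t=0$ shows that $[\hat X,\hat Y]$ does too. By Frobenius' theorem, on some open neighborhood $O_0$ of $\zeta_0$ there is a smooth function $\Psi$ with $d\Psi\ne0$ and $d\Psi|_{\mathcal D}=0$.

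For every direction $e$, the map $t\mapsto\varphi_{a+te}\circ\varphi_a^{-1}$ is a path in $\mathcal E$. Thus the derivatives of $a\mapsto\varphi_a\cdot\zeta$ lie in $\mathcal D$. Consequently $\Psi(\varphi_a\cdot\zeta)$ is constant on any ball of parameters for which $\varphi_a\cdot\zeta$ stays in $O_0$.

Choose $\delta>0$ so that the closed ball of radius $2\delta$ around $\zeta_0$ lies in $O_0$. The set
$$K=\{a:|a|\le1,\ |\varphi_a\cdot\zeta_0-\zeta_0|\le2\delta\}$$
is compact. Cover it by finitely many open balls, say $s$, on each of which $\varphi_a\cdot\zeta\in O_0$ for all $\zeta$ in some neighborhood of $\zeta_0$.

Take $O$ inside these neighborhoods and of radius at most $\delta$. Shrink it so that $|\varphi_a\cdot\zeta-\varphi_a\cdot\zeta_0|\le\delta$ for $\zeta\in O$ and $|a|\le1$. Then $\varphi_a\cdot\zeta\in O$ implies $a\in K$, which proves the first claim. For small $a$, the single ball containing $0$ suffices. ∎

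Let $\omega$ be the supremum of $\big\|\log|\det D\varphi_a^{-1}|\big\|_{C^r(B)}$ over the permitted parameters. It is finite, and it tends to zero as the parameter ball shrinks to $0$.

**Lemma 3.** There are $\tau_0,C>0$, independent of the radius (at most $1$) of the parameter ball, with the following property. If $a$ is permitted, $|S'|\le m$, and $\mathrm{TV}((\varphi_a)_\#p_S,p_{S-S'})\le\tau\le\tau_0$, then
$$|\varphi_a\cdot\kappa(v_S)-\kappa(v_{S-S'})|\le C\beta,\qquad\text{where }\ \beta=\frac{N^{r/2}\tau+N^{-1/2}+\omega}{N}.$$

*Proof.* Put $v=v_S$, $v'=v_{S-S'}$, $x'=x_{v'}$ and $w=v\circ\varphi_a^{-1}$. The ratio of the edited density to the target density is $e^{-\Delta}$, where
$$\Delta=N(w-v')-\log|\det D\varphi_a^{-1}|+\text{const}.$$
The derivatives of $\Delta$ of order $r+3$ are $O(N)$ on $B$. Hence, for $|y|\le1$,
$$\Delta(x'+y/\sqrt N)=Q(y)+O(N^{-(r+1)/2}),$$
where $Q$ is the Taylor polynomial of degree $r+2$, including its constant term. Let $\|Q\|$ be its supremum norm on the unit ball.

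By Lemma 1(iii), the target density in the variable $y$ is at least $c$ on the unit ball. Also $|e^{-t}-1|\ge\frac12\min\{|t|,1\}$. Thus
$$\tau\ge c\int_{|y|\le1}\min\{|Q|,1\}\,dy-CN^{-(r+1)/2}.$$
On the ball, $\min\{|Q|,1\}\ge|Q|/\max\{\|Q\|,1\}$. By equivalence of norms on polynomials of bounded degree, the integral is at least $c\min\{\|Q\|,1\}$. For small $\tau_0$ and large $N$, we obtain
$$\|Q\|\le C(\tau+N^{-(r+1)/2}).$$

Reading off the coefficients of $Q$ gives $|D^i(w-v')(x')|\le C\beta$ for $1\le i\le r$. Since $\nabla v'(x')=0$, the case $i=1$ gives $|\nabla v(\varphi_a^{-1}(x'))|\le C\beta$. The point $\varphi_a^{-1}(x')$ lies in a fixed compact set. Lemma 1(ii) therefore gives $|\varphi_a^{-1}(x')-x_v|\le C\beta$, and so $|x'-\varphi_a(x_v)|\le C\beta$.

Finally, the derivatives of $w$ are uniformly bounded on compact sets. Moving the base point of its Taylor polynomial from $x'$ to $\varphi_a(x_v)$ costs $O(\beta)$. ∎

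**Proof of Theorem 1(b).** The functional $d\Psi(\zeta_0)\circ A_u$ on $\mathcal T_r$ is nonzero. Since $r\le4$, Assumption 3 gives $z_0\in\operatorname{supp}P$ such that it does not vanish on $j^r_{\theta^*}\ell_{z_0}$. Change the sign of $\Psi$ if necessary. By continuity, there are $\gamma>0$ and an open neighborhood $\mathcal Z_0$ of $z_0$ such that
$$d\Psi(\kappa(v))\,A_v(j^r_{x_v}\ell_z)\ge\gamma \tag{5}$$
for all $z\in\mathcal Z_0$ and all $v$ sufficiently close to $u$ in $C^{r+1}(B)$.

Because $P(\mathcal Z_0)>0$, at least $cN$ records lie in $\mathcal Z_0$. Choose $m$ of them. For $0\le i\le m$, let $S_i'$ consist of the first $i$, and put $\zeta^{(i)}=\kappa(v_{S-S_i'})$. By Lemma 1, all these points lie in $O/2$. Integrating (5) as the weight of one record decreases from one to zero gives
$$\Psi(\zeta^{(i)})-\Psi(\zeta^{(i+1)})\ge\gamma/N. \tag{6}$$

Let $\tau=\tau_\varphi(m)$. If $\tau>\tau_0$, there is nothing to prove. Otherwise, total variation is continuous in $a$, so the infimum in Definition 2 is attained. Lemma 3 gives parameters $a_i$ with
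$$|\varphi_{a_i}\cdot\zeta^{(0)}-\zeta^{(i)}|\le C\beta.$$

If $C\beta$ is at least a quarter of the radius of $O$, then $N\beta\ge cN\ge cm$. If it is smaller, all the points $\varphi_{a_i}\cdot\zeta^{(0)}$ lie in $O$. By Lemma 2, each of the $m+1$ numbers $\Psi(\zeta^{(i)})$ is then within $O(\beta)$ of one of $s$ numbers. With (6), this gives $m+1\le s(1+CN\beta)$. In both cases,
$$N^{r/2}\tau+N^{-1/2}+\omega=N\beta\ge c\Big(\frac{m+1}{s}-1\Big).$$

For $m\ge m_0$, it follows that $\tau\ge cmN^{-r/2}$. On a sufficiently small parameter ball, we have $s=1$ and $\omega\le c/4$, so the conclusion holds for every $m\ge1$. ∎

### A.2 Proof of Theorem 2

Use affine coordinates $x$ centered at $\theta^*$ in which $u=u(0)+|x|^2/2+O(|x|^3)$, and regard $u$ as a formal power series. The order can be computed with $\mathfrak L$ in place of $\mathfrak g$. It is unchanged by formal changes of coordinates.

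Write $E=\sum_ix_i\partial_i$. Let $W_n$ be the space of vector fields with homogeneous polynomial coefficients of degree $n+1$. Thus $[E,X]=nX$ for $X\in W_n$.

**Lemma 4.** The space $\mathfrak L$ is a Lie algebra.

*Proof.* Let $X,Y\in\mathfrak g$, and let $\psi\in\mathcal E$ be a path with velocity $X$. Conjugating a path with velocity $Y$ shows that $(\psi_t)_*Y\in\mathfrak g$ for every $t$. The derivative of this field at $t=0$ is $-[X,Y]$.

The truncations of elements of $\mathfrak g$ to a fixed degree form a finite-dimensional vector space, which is closed. It therefore contains the truncation of $[X,Y]$. Each truncation of a bracket depends on only finitely many coefficients of the two fields, so the claim extends to $\mathfrak L$. ∎

**Lemma 5.** Let $\mathfrak h\subset\mathfrak{gl}_d(\mathbb R)$ be a Lie subalgebra such that every symmetric matrix is the symmetric part of an element of $\mathfrak h$. After an orthogonal change of basis, $\mathfrak h$ consists of all block lower triangular matrices for some partition.

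*Proof.* Let $H$ be the connected group with Lie algebra $\mathfrak h$. It acts on positive definite matrices by $\Sigma\mapsto A\Sigma A^\top$, and these maps are isometries of the affine-invariant metric. By hypothesis, the orbit of $I$ contains a ball around $I$. It therefore contains a ball of the same radius around each of its points. So it is open and closed, and the action is transitive.

Given an invertible matrix $M$, choose $A\in H$ with $AA^\top=M^{-1}M^{-\top}$. Then $MA$ is orthogonal, and $M\mathfrak hM^{-1}=(MA)\mathfrak h(MA)^{-1}$. All conjugates of $\mathfrak h$ are thus orthogonal conjugates. They form a compact subset of a Grassmannian.

Take a diagonal matrix $\Lambda$ whose differences $\lambda_i-\lambda_j$, for $i\ne j$, are distinct and nonzero. As $t\to\infty$, the space $e^{t\Lambda}\mathfrak he^{-t\Lambda}$ converges to the span of the leading $\operatorname{ad}\Lambda$-eigencomponents of the elements of $\mathfrak h$. By compactness, this limit is an orthogonal conjugate of $\mathfrak h$. We may therefore assume that $\mathfrak h$ is spanned by diagonal matrices and matrix units $e_{ij}$.

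The hypothesis now forces $\mathfrak h$ to contain all diagonal matrices, and at least one of $e_{ij}$ and $e_{ji}$ for each pair. Define $j\preceq i$ when $e_{ij}\in\mathfrak h$. This relation is total. It is transitive because $[e_{ij},e_{jl}]=e_{il}$ for $i\ne l$. Its equivalence classes are the required blocks. ∎

**Lemma 6.** Let $\mathfrak b=\bigoplus_n\mathfrak b_n$, with $\mathfrak b_n\subset W_n$, be a Lie algebra of polynomial vector fields in $y\in\mathbb R^\nu$ that contains all affine fields. Then $\mathfrak b$ is one of the following:

(i) the affine fields;

(ii) the span of the affine fields and $y_1E,\dots,y_\nu E$;

(iii) all polynomial fields of constant divergence, with $\nu\ge2$;

(iv) all polynomial fields.

*Proof.* Bracketing with $\partial_i$ differentiates the coefficients. Hence $\mathfrak b_n=0$ implies $\mathfrak b_{n+1}=0$. For $\nu=1$, the claim follows from $[y^2\partial,y^n\partial]=(n-2)y^{n+1}\partial$.

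Let $\nu\ge2$ and $n\ge1$. We use the following case of Pieri's rule (Fulton and Harris, 1991, Proposition 15.25). The $\mathfrak{gl}_\nu$-module $W_n$ is the direct sum of two nonisomorphic irreducible modules. One is the space $K_n$ of divergence-free fields. The other is $R_n=\{hE:h\text{ homogeneous of degree }n\}$. Thus $\mathfrak b_n$ is $0$, $K_n$, $R_n$ or $W_n$.

If $\mathfrak b_2\ne0$, it contains $y_2^3\partial_1$ or $y_2^2E$. Differentiating gives $y_2^2\partial_1\in\mathfrak b$, so $K_1\subset\mathfrak b$. Therefore $K_1\not\subset\mathfrak b$ implies (i) or (ii).

Suppose that $K_1\subset\mathfrak b$. The identity
$$[\,y_2^2\partial_2-2y_1y_2\partial_1,\ y_2^n\partial_1\,]=(n+2)y_2^{n+1}\partial_1$$
gives $K_n\subset\mathfrak b$ for all $n$. If $\mathfrak b_1=K_1$, we are in case (iii). Indeed, a homogeneous field of nonconstant divergence could be differentiated to an element of $\mathfrak b_1\setminus K_1$.

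If $\mathfrak b_1=W_1$, the identity $[y_2^2\partial_2,\ y_2^ny_1\partial_1]=ny_2^{n+1}y_1\partial_1$ gives a field of nonzero divergence in every $\mathfrak b_n$ with $n\ge1$. This is case (iv). ∎

**Lemma 7.** Let $v=|y|^2/2+O(|y|^3)$. No vector field $Y$ of constant divergence satisfies $Yv=|y|^4+O(|y|^5)$.

*Proof.* By truncation, we may take $v$ and $Y$ to be polynomial. The linear and quadratic terms of the equation show that $Y(0)=0$ and that $DY(0)$ is skew-symmetric. Hence $\operatorname{div}Y=0$. But $Yv>0$ on a punctured neighborhood of $0$. So $Y$ has positive flux through the small level surfaces of $v$ that surround $0$, contrary to the divergence theorem. ∎

**Proof of Theorem 2.** Assume first that the order is at least $2$.

*Step 1: grading.* Since the order is at least one, the constant terms of $\mathfrak L$ span $\mathbb R^d$. Let $\mathfrak h$ be the Lie algebra of linear parts of the fields in $\mathfrak L$ that vanish at $0$.

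If $Xu$ has no linear term, then $X(0)=0$ and the quadratic term of $Xu$ is $\langle DX(0)x,x\rangle$. So order at least two gives the hypothesis of Lemma 5. After an orthogonal change of coordinates, $\mathfrak h$ is a full block triangular algebra.

In particular, $\mathfrak L$ contains a field $\tilde E=E+O(|x|^2)$. Solve $\tilde E\tilde x_i=\tilde x_i$ with $\tilde x_i=x_i+O(|x|^2)$, degree by degree. This is possible because $E-1$ is invertible on homogeneous polynomials of degree at least two. Use $\tilde x$ as the new coordinates. Then $E\in\mathfrak L$, while $\mathfrak h$ and the quadratic part of $u$ are unchanged.

A polynomial in $\operatorname{ad}E$ isolates any homogeneous component of $X\in\mathfrak L$, up to terms of arbitrarily high degree. By the definition of $\mathfrak L$, that component belongs to $\mathfrak L$. Put $\mathfrak a_n=\mathfrak L\cap W_n$ and $\mathfrak a=\bigoplus_n\mathfrak a_n$. Then $\mathfrak a$ contains all constant fields, and $\mathfrak a_0=\mathfrak h$.

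All derivatives of order $n$ of a field in $\mathfrak a_n$ lie in $\mathfrak h$. Hence every field in $\mathfrak a$ is block triangular.

*Step 2: reduction to one block.* Fix a block, of dimension $\nu$. Write $x=(x',y,w)$ for the coordinates in earlier blocks, in this block, and in later blocks.

Consider the fields in $\mathfrak a$ whose $x'$-components vanish at $0$. They are tangent to $\{x'=0\}$, and their $y$-components do not depend on $w$. Restricting to $x'=0$ and keeping the $y$-components therefore defines a Lie algebra homomorphism $\pi$. Its image $\mathfrak b$ is graded and contains all affine fields in $y$. So Lemma 6 applies to $\mathfrak b$.

The formal implicit function theorem gives $w(y)=O(|y|^2)$ with $\partial_wu(0,y,w(y))=0$. Put
$$\bar u(y)=u(0,y,w(y))-u(0)=|y|^2/2+O(|y|^3).$$
For $X\in\mathfrak a$ with $X(0)=0$, the chain rule gives
$$(Xu)(0,y,w(y))=(\pi X)\bar u.$$

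Suppose that the order is at least $k$. Every polynomial $h(y)$ with terms of degrees $2,\dots,k$ equals $Xu+O(|x|^{k+1})$ for some $X\in\mathfrak a$, and necessarily $X(0)=0$. Consequently,
$$\text{each such }h\text{ equals }Y\bar u+O(|y|^{k+1})\text{ for some }Y\in\mathfrak b\text{ with }Y(0)=0. \tag{7}$$

For $k=3$, these polynomials form a space of dimension $\nu(\nu+1)(\nu+5)/6$. The fields vanishing at $0$ have dimension $\nu^2$ in case (i), and $\nu(\nu+1)$ in case (ii). Thus order at least three excludes (i), and it permits (ii) only when $\nu=1$.

For $k=4$, case (ii) with $\nu=1$ supplies two fields for three polynomials, so it fails (7). Lemma 7 excludes case (iii). Hence order at least four forces case (iv) in every block.

*Step 3: assembling the blocks.* Suppose that every block is in case (iv). We show that $\mathfrak a$ contains every block triangular polynomial field. We use induction from the last block to the first.

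Let $Y$ be a field in the variables $y$ that belongs to $W_n$, where $n\ge1$. Choose $X\in\mathfrak a_n$ with $\pi X=Y$. The field $E'=\sum_jx'_j\partial_{x'_j}$ belongs to $\mathfrak a_0$, and $\operatorname{ad}E'$ is diagonal on monomial fields. So the component of $X$ with eigenvalue zero belongs to $\mathfrak a$.

The $x'$-components of $X$ have eigenvalue $n\ne0$. A monomial in a $y$-component has eigenvalue equal to its degree in $x'$. It follows that
$$Y+Z\in\mathfrak a\quad\text{for a block triangular field }Z\text{ with only }w\text{-components}. \tag{8}$$
By induction $Z\in\mathfrak a$, so $Y\in\mathfrak a$. The affine fields in $y$ already belong to $\mathfrak a$.

Finally,
$$[x'_j\partial_{y_i},\ h\,\partial_{y_i}]=x'_j(\partial_{y_i}h)\,\partial_{y_i}.$$
Starting from $y^\alpha y_i^{|\gamma|}\partial_{y_i}$, repeated brackets give a nonzero multiple of $(x')^\gamma y^\alpha\partial_{y_i}$. This completes the induction. Thus order at least four implies that $\mathfrak L$ consists of all block triangular formal fields.

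*Step 4: parts (a) and (b).* Conversely, suppose that $\mathfrak L$ has this form in some formal coordinates, numbered compatibly with the blocks. A lower triangular linear change of coordinates preserves the form and makes $\nabla^2u(0)=I$.

For a nonconstant monomial $x^\alpha$, let $i$ be the largest index that occurs in it. Then $X=(x^\alpha/x_i)\partial_i$ belongs to $\mathfrak L$, and $Xu$ equals $x^\alpha$ plus terms of higher degree. Induction on the degree shows that the order is infinite. With Step 3, this proves (a) and (b).

*Step 5: part (c).* Let $\dim\mathfrak g<\infty$. The truncations of $\mathfrak L$ have dimension at most $\dim\mathfrak g$, so $\mathfrak L$ is finite-dimensional. By (a) and (b), the order is at most three.

Suppose that $d\ge2$ and that the order equals three. Cases (iii) and (iv) are infinite-dimensional. By Step 2, every block therefore has dimension one and is in case (ii). Apply the argument for (8) to the last block, where $Z=0$. It gives $x_d^2\partial_d\in\mathfrak a$. We also have $x_1\partial_d\in\mathfrak a_0$. But
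$$[x_1\partial_d,\ x_d^2\partial_d]=2x_1x_d\partial_d,\qquad [x_1^n\partial_d,\ x_1x_d\partial_d]=x_1^{n+1}\partial_d.$$
Hence $x_1^n\partial_d\in\mathfrak a$ for every $n$, which contradicts finite dimension. ∎

### A.3 Proofs of Propositions 1–3

**Proof of Proposition 1.** By (4), each rank $\rho_1,\dots,\rho_4$ is the dimension of a span of smooth vector fields. It is therefore lower semicontinuous, bounded and integer-valued. Such a function is locally constant on an open dense set. By Theorem 2(a), the intersection of these four sets consists of regular pairs.

By Assumption 3, choose $z_1,\dots,z_n\in\operatorname{supp}P$ such that the polynomials $j^4_{\theta^*}(\ell_{z_i}-u)$ form a basis of $\mathcal T_4$. Let
$$P_t=P+\sum_it_i(\delta_{z_i}-P),\qquad u_t=\int\ell_z\,dP_t(z).$$
Take $r=4$. Since $A_u$ is invertible, $t\mapsto\kappa(u_t)$ is a local diffeomorphism at $0$. So every sufficiently small cube $(0,\delta)^n$ contains a point $t$ for which $P_t$ is regular. This law has the same support as $P$. Nondegeneracy and Assumption 3 persist by continuity. ∎

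**Proof of Proposition 2.** Assumption 1 is immediate. The support condition makes $u$ coercive, with positive definite Hessian. This gives Assumption 2. Since $\nabla u(0)=-\frac12\int z\,dP\ne0$, we have $\theta^*\ne0$.

Put $\sigma(t)=\log(1+e^{-t})$. Suppose that a linear functional $\lambda$ on $\mathcal T_4$ is constant on the polynomials $j^4_{\theta^*}\ell_z$, for $z\in\operatorname{supp}P$. By analyticity,
$$\sum_{i=1}^4\sigma^{(i)}(\langle z,\theta^*\rangle)\,Q_i(z)$$
is constant on $\mathbb R^d$, where $Q_i(z)=\lambda(\langle z,\cdot\rangle^i)/i!$.

Set $z=te$, where $\langle e,\theta^*\rangle=1$. The meromorphic function $t^i\sigma^{(i)}(t)$ has a pole of order exactly $i$ at $t=\pi\sqrt{-1}$. Hence $Q_i(e)=0$ for every $i$. By homogeneity and continuity, each $Q_i$ vanishes identically. Powers of linear forms span $\mathcal T_4$, so $\lambda=0$. ∎

**Proof of Proposition 3.** Use affine coordinates as at the start of Appendix A.2. Item 1 is immediate.

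*Item 2.* Translations produce all linear terms. A divergence-free field vanishing at $0$ has a traceless linear part, so it cannot produce the quadratic term $|x|^2$.

*Item 3.* Affine fields produce all of $\mathcal T_2$. Their dimension $d+d^2$ is less than $\dim\mathcal T_3$.

*Item 4.* On the line, $1$, $\cos\theta$ and $\sin\theta$ have linearly independent Taylor polynomials of degree two at every point. Multiplication by $u'$, which has a simple zero at $\theta^*$, gives a basis of $\mathcal T_3$. The group has dimension three, so its order is exactly three.

For maps of constant Jacobian determinant, Lemma 7 bounds the order by three. Consider the subclass generated by affine maps and the shears $x_1\mapsto x_1+tx_2^2$. Its velocities include all affine fields. By conjugation and irreducibility, they include all of $K_1$. Given a cubic form $h$, write $\operatorname{div}(\nabla h/3)=\langle b,x\rangle$. Then
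$$X=\frac{\nabla h}{3}+\frac{|x|^2b-\langle b,x\rangle x}{d-1}$$
belongs to $K_1$ and satisfies $Xu=h+O(|x|^4)$. Thus the order is three.

*Item 5.* Flows of compactly supported fields realize every Taylor polynomial of a vector field. For the coupling class, $\mathfrak L$ contains all affine fields, so it is graded as in Step 1. Conjugating the layer by an affine map shows that $\mathfrak L$ contains $x_2^2\partial_1$ and $x_1\sin(x_2)\partial_1$. It therefore contains $x_1x_2\partial_1$. Only case (iv) of Lemma 6 remains, so the order is infinite.

In each case, frames can be chosen in a class generated by the explicit maps and flows used above. These generators and their inverses have polynomial growth, which is preserved by composition and reparametrization. ∎
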